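\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathrm{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Reg}{\mathit{Regret}(T)}

\title{A Short Proof of the Regret Bounds for\\ Adversarial Online Learning with Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Resler and Mansour determined the regret of adversarial online learning when the binary losses are observed through random bit flips. Their bounds cover \textit{full information} and \textit{bandit} feedback, with a noise rate that is constant or variable, known or unknown. We give a short, self-contained proof of all these bounds. The upper bounds come from one exponential weights calculation. The sublinear lower bounds come from one lemma, proved for both types of feedback at once by the pigeonhole principle and the Cauchy--Schwarz inequality. The proof applies to every horizon, every number $K\ge2$ of actions and, for variable noise, every noise distribution with uniform marginals.
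\end{abstract}

\section{Introduction}

In online learning, a learner picks one of $K$ actions in each of $T$ rounds and pays a loss set by an adversary. Its \textit{regret} is the amount by which its expected total loss exceeds that of the best single action. With \textit{full information} it is told the loss of every action, and with \textit{bandit} feedback it is told only its own.

\citet{RM} asked what happens when the losses are bits and each reported bit is flipped with probability $(1-\epsilon)/2$. In their \emph{constant noise model} the parameter $\epsilon$ is fixed. In their \emph{variable noise model} each action has its own parameter, uniform on $[0,1]$ and redrawn in every round. Their main result is the table of optimal regret rates in Figure~\ref{fig}. We prove the whole table, without using any outside result on online learning or hypothesis testing.

\begin{figure}[ht]
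\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|l|c|c|}
\hline
 & Constant noise & Variable noise (uniform)\\ \hline
Full information, known noise & $\Theta(\frac1\epsilon\sqrt{T\ln K})$ & $\Theta(T^{2/3}\ln^{1/3}K)$\\ \hline
Full information, unknown noise & $\Theta(\frac1\epsilon\sqrt{T\ln K})$ & $\Theta(T)$\\ \hline
Bandit, known noise & $\tilde\Theta(\frac1\epsilon\sqrt{TK})$ & $\tilde\Theta(T^{2/3}K^{1/3})$\\ \hline
Bandit, unknown noise & $\tilde\Theta(\frac1\epsilon\sqrt{TK})$ & $\Theta(T)$\\ \hline
\end{tabular}
\caption{The rates of Resler and Mansour. Each rate is capped at $T$, and $\tilde\Theta$ hides a power of $\ln K$. Theorems~\ref{thm:cu} and~\ref{thm:cl} give the first column, and Theorems~\ref{thm:vu}--\ref{thm:lin} give the second.}
\label{fig}
\end{figure}

The main simplification is in the \emph{lower bounds}. For full information, the original proof combines a lower bound on binomial tails \citep{KY}, the location of the binomial median and an analysis of the Bayes-optimal guess. For bandits it imports a separate information-theoretic lemma from \citet{Sl}. We replace all of these by two observations, valid for any $n$. Few actions can be played more than $n$ times. Moreover, with bandit feedback, whether an action is played more than $n$ times is settled after seeing at most $n$ of its samples. One application of Cauchy--Schwarz then gives both the factor $\ln K$ and the factor $K$.

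For the \emph{upper bounds} we do not centre the loss estimates. They then carry an offset whose mean is the same for all actions, so it cancels in the regret. They are also nonnegative, so one calculation serves all the settings.

The statements lose nothing. The constants $2$ and $3$ in the original upper bounds become $\sqrt2$ and $1+\sqrt2$. The assumptions $K\ge e^{18}$, $T\ge2\ln K$ and $\epsilon<1/2$ of the full information lower bound are dropped. The $T^{2/3}$ lower bounds, originally proved when all actions share one noise parameter, hold for every joint distribution with uniform marginals.

\subsection*{Related work}

Several ideas below are from \citet{RM}: learning from the raw feedback when the noise is constant, discarding observations whose parameter is below a threshold, placing the advantage of the best action in the noisiest rounds, and forcing linear regret by making the actions look alike. Our comments on their proofs refer to the arXiv version.

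The analysis of exponential weights is due to \citet{LW} and \citet{FS}. Its bandit version, and the hard instance with one slightly better action, are due to \citet{ACFS}. We use the form for nonnegative losses found in \citet{BC}.

The shortest earlier route that we know to the lower bounds is to apply the arguments for noiseless learning to the feedback bits. For bandits, \citet[Chapter 2]{Sl} uses Kullback--Leibler divergence and Pinsker's inequality. He avoids the general chain rule by drawing the samples in advance and keeping only the first few samples of one action. We borrow this device, which is in the spirit of \citet{LR}. For full information one can use Fano's inequality, as in \citet{GMS}. Our Cauchy--Schwarz step is a crude form of the known $\chi^2$ version of that inequality (their Lemma~7; see also \citealp[Chapter 2]{Ts}), which already handles full information. What we add is a choice of events for which this same step also proves the bandit bound.

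\citet{CHZ} prove lower bounds for a family of feedback models that contains both of ours. Their argument goes through best arm identification, Gaussian mixtures and a reduction to Bernoulli losses.

\bigskip
\noindent\textbf{Paper Organization:} Section~\ref{sec:model} fixes the model and the algorithm. Section~\ref{sec:const} treats constant noise and Section~\ref{sec:var} treats variable noise, each for both types of feedback. The proofs are in the appendices.

\section{Model}\label{sec:model}

The set of actions is $A=\{1,\ldots,K\}$ with $K\ge2$, and the horizon is $T\ge1$. We write $B(p)$ for the Bernoulli distribution with mean $p$.

\begin{definition}
For $\epsilon\in[0,1]$, let $R_\epsilon$ denote a fresh, independent bit with distribution $B(\frac{1-\epsilon}2)$. The \textbf{$\epsilon$-noisy feedback} of a loss $\ell\in\{0,1\}$ is $c=\ell\oplus R_\epsilon$.
\end{definition}

We use two facts about this noise, the second of which follows from $\E[(-1)^{R_\epsilon}]=\epsilon$:
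\begin{equation}\label{eq:noise}
\E[c\mid \ell,\epsilon]=\frac{1-\epsilon}2+\epsilon\ell,
\qquad\qquad R_\delta\oplus R_\epsilon\sim R_{\delta\epsilon}.
\end{equation}
Round $t$ has three steps.
\begin{enumerate}
\item The noise parameters $\vec\epsilon_t=(\epsilon_{1,t},\ldots,\epsilon_{K,t})$ are set. With \textbf{constant noise} they all equal a fixed $\epsilon\in(0,1]$. With \textbf{variable noise}, $\vec\epsilon_t$ is drawn independently of the past from a distribution $D$ whose marginals are uniform on $[0,1]$. Its coordinates may be dependent.
\item The adversary, who sees $\vec\epsilon_t$ and the past, picks $\vec\ell_t\in\{0,1\}^K$. Simultaneously the learner picks $I_t\in A$. Both may randomize. If the noise is \emph{known}, the learner sees $\vec\epsilon_t$ before picking. If it is \emph{unknown}, the learner never sees it.
\item Let $c_{i,t}=\ell_{i,t}\oplus R_{\epsilon_{i,t}}$. The learner sees every $c_{i,t}$ under \textbf{full information}, and only $c_{I_t,t}$ under \textbf{bandit} feedback.
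\end{enumerate}
The regret is
\[
\Reg=\max_{k\in A}\ \E\Big[\sum_{t=1}^T(\ell_{I_t,t}-\ell_{k,t})\Big].
\]
The adversary also sees $\vec\epsilon_t$ in the lower bound proofs of Resler and Mansour. Section~\ref{sec:know} shows that the second column of Figure~\ref{fig} requires this.

Our learner is always Algorithm~\ref{alg}. It is specified by a rate $\eta>0$ and by \emph{scores} $z_{i,t}\ge0$, where $z_{i,t}$ is a function of $(c_{i,t},\epsilon_{i,t})$.

\begin{algorithm}[ht]
\caption{Exponential weights on nonnegative scores}\label{alg}
\begin{algorithmic}[1]
\State Start with $w_{i,1}=1$ for every $i\in A$
\For{$t=1,\ldots,T$}
\State Draw $I_t$ with probabilities $q_{i,t}=w_{i,t}/W_t$, where $W_t=\sum_i w_{i,t}$
\State Set $\hat\ell_{i,t}=z_{i,t}$ (full information) or $\hat\ell_{i,t}=z_{i,t}\one\{I_t=i\}/q_{i,t}$ (bandit)
\State Set $w_{i,t+1}=w_{i,t}\exp(-\eta\hat\ell_{i,t})$
\EndFor
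\end{algorithmic}
\end{algorithm}

\noindent\textbf{Notations:} The type of feedback enters the bounds through two numbers,
\[
(d,\kappa)=(1,\ln K)\ \text{ for full information},\qquad (d,\kappa)=(K,K)\ \text{ for bandits}.
\]
Every statement below covers both types. We write $\E_t$ for expectation given everything that happened before round $t$. In particular, $\E_t$ averages over $\vec\epsilon_t$.

\section{Constant Noise model}\label{sec:const}

In this section we prove the first column of Figure~\ref{fig}. The algorithm does not use $\epsilon$, and the lower bound holds for learners that know it.

\subsection{Algorithm}

\begin{theorem}\label{thm:cu}
Under constant noise, Algorithm~\ref{alg} with $z_{i,t}=c_{i,t}$ and $\eta=\sqrt{2\ln K/(dT)}$ has
\[
\Reg\le\frac1\epsilon\sqrt{2dT\ln K}.
\]
\end{theorem}

The theorem (proof in Appendix~\ref{app:upper}) is a substitution into the next lemma. The lemma is the usual bound for exponential weights, with room for a common offset $b$ in the scores. We prove it in Appendix~\ref{app:ew}.

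\begin{lemma}\label{lem:ew}
Suppose that there are constants $b$, $\beta$ and $v>0$ such that, for all $i$ and $t$,
\[
b-\beta\le\E_t[z_{i,t}-\ell_{i,t}]\le b\qquad\text{and}\qquad \E_t[z_{i,t}^2]\le v.
\]
Then Algorithm~\ref{alg} with $\eta=\sqrt{2\ln K/(dvT)}$ has $\Reg\le\sqrt{2dvT\ln K}+\beta T$.
\end{lemma}

\subsection{Impossibility result}

\begin{theorem}\label{thm:cl}
Under constant noise, for every learner there is a fixed sequence $\vec\ell_1,\ldots,\vec\ell_T$ on which
\[
\Reg\ge\frac1{60}\min\Big\{T,\ \frac1\epsilon\sqrt{\kappa T}\Big\}.
\]
\end{theorem}

The proof rests on a \emph{guessing game} with an integer length $m\ge1$ and a bias $a\in[0,1]$. A secret index $J$ is uniform in $A$, and each $i\in A$ has a tape of $m$ bits. Given $J$, all the bits are independent. Those on tape $J$ are distributed as $R_a$, and the rest are fair. A player, possibly randomized, makes at most $m$ guesses of $J$, with repetitions allowed, and is not told which are right. In the full information game it sees all the tapes at the start. In the bandit game, guessing $i$ reveals the next unread bit of tape $i$.

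\begin{lemma}\label{lem:game}
If $9a^2m\le\kappa$, then with probability at least $1/5$ the player makes at most $m/2$ correct guesses.
\end{lemma}

The lemma is proved in Appendix~\ref{app:game}. To deduce Theorem~\ref{thm:cl}, we bias the losses of one random action, so that the feedback bits form the tapes of this game (Appendix~\ref{app:cl}).

\section{Variable Noise model}\label{sec:var}

In this section we prove the second column of Figure~\ref{fig}. Throughout, $D$ is an arbitrary distribution with uniform marginals.

\subsection{Algorithm}

We rescale each observation, and discard it if its parameter is below a threshold $\theta$:
\begin{equation}\label{eq:score}
z_{i,t}=c_{i,t}/\epsilon_{i,t}\ \text{ if }\epsilon_{i,t}\ge\theta,\qquad z_{i,t}=0\ \text{ otherwise}.
\end{equation}

\begin{theorem}\label{thm:vu}
Under known variable noise, Algorithm~\ref{alg} with the scores \eqref{eq:score}, $\theta=(d\ln K/T)^{1/3}$ and $\eta=\sqrt{2\theta\ln K/(dT)}$ has
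\[
\Reg\le(1+\sqrt2)\,T^{2/3}(d\ln K)^{1/3}.
\]
\end{theorem}

This is a second substitution into Lemma~\ref{lem:ew} (Appendix~\ref{app:upper}). Resler and Mansour subtract $(1-\epsilon_{i,t})/2$ from $c_{i,t}$ before rescaling. Their estimates can therefore be negative, and their analysis needs $\eta\hat\ell_{i,t}\ge-1$, which is not automatic after division by $q_{i,t}$. With \eqref{eq:score} no such condition arises.

\subsection{Impossibility result}

\begin{theorem}\label{thm:vl}
Under known variable noise, for every learner there is an adversary against which
\[
\Reg\ge\frac1{1600}\min\{T,\ T^{2/3}\kappa^{1/3}\}.
\]
\end{theorem}

The idea is to let an action behave unusually only when its feedback is very noisy. At those times the best action is better than usual, and any other action is worse than usual. Playing a very noisy action is thus a guess that it is the best one, and Lemma~\ref{lem:game} applies. The proof is in Appendix~\ref{app:vl}.

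\subsection{Importance of knowing the noise}\label{sec:know}

\begin{theorem}\label{thm:lin}
Under unknown variable noise, for every learner there is an adversary against which $\Reg\ge T/16$.
\end{theorem}

The proof (Appendix~\ref{app:lin}) gives one action a mean loss of $3/8$ while keeping every feedback bit fair. The matching bound $\Reg\le T$ is trivial.

The adversary, too, has to know the noise. If the losses are fixed in advance, then $\E_t[c_{i,t}]=1/4+\ell_{i,t}/2$ by \eqref{eq:noise}. Lemma~\ref{lem:ew} with $z_{i,t}=2c_{i,t}$, $b=1/2$, $\beta=0$ and $v=4$ then bounds the regret by $\sqrt{8dT\ln K}$.

\section{Discussion}

All the sublinear rates in Figure~\ref{fig} follow from Lemmas~\ref{lem:ew} and~\ref{lem:game}. At $\epsilon=1$, Theorem~\ref{thm:cl} gives the classical lower bounds $\Omega(\sqrt{T\ln K})$ and $\Omega(\sqrt{TK})$, capped at $T$, so these are proved along the way. We have not optimized the constants in the lower bounds. As in the original table, the upper and lower bounds for bandits differ by a power of $\ln K$.

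\begin{thebibliography}{11}

\bibitem[Auer et~al.(2002)]{ACFS}
P.~Auer, N.~Cesa-Bianchi, Y.~Freund, and R.~E. Schapire.
The nonstochastic multiarmed bandit problem.
\emph{SIAM Journal on Computing}, 32(1):48--77, 2002.

\bibitem[Bubeck and Cesa-Bianchi(2012)]{BC}
S.~Bubeck and N.~Cesa-Bianchi.
Regret analysis of stochastic and nonstochastic multi-armed bandit problems.
\emph{Foundations and Trends in Machine Learning}, 5(1):1--122, 2012.

\bibitem[Chen et~al.(2023)]{CHZ}
H.~Chen, Y.~He, and C.~Zhang.
On interpolating experts and multi-armed bandits.
arXiv:2307.07264, 2023.

\bibitem[Freund and Schapire(1997)]{FS}
Y.~Freund and R.~E. Schapire.
A decision-theoretic generalization of on-line learning and an application to boosting.
\emph{Journal of Computer and System Sciences}, 55(1):119--139, 1997.

\bibitem[Gerchinovitz et~al.(2018)]{GMS}
S.~Gerchinovitz, P.~M\'enard, and G.~Stoltz.
Fano's inequality for random variables.
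arXiv:1702.05985, version of September 2018.

\bibitem[Klein and Young(1999)]{KY}
P.~Klein and N.~Young.
On the number of iterations for Dantzig--Wolfe optimization and packing-covering approximation algorithms.
In \emph{IPCO}, pages 320--327, 1999.

\bibitem[Lai and Robbins(1985)]{LR}
T.~L. Lai and H.~Robbins.
Asymptotically efficient adaptive allocation rules.
\emph{Advances in Applied Mathematics}, 6(1):4--22, 1985.

\bibitem[Littlestone and Warmuth(1994)]{LW}
N.~Littlestone and M.~K. Warmuth.
The weighted majority algorithm.
\emph{Information and Computation}, 108(2):212--261, 1994.

\bibitem[Resler and Mansour(2019)]{RM}
A.~Resler and Y.~Mansour.
Adversarial online learning with noise.
In \emph{ICML}, PMLR 97:5429--5437, 2019. arXiv:1810.09346.

\bibitem[Slivkins(2019)]{Sl}
A.~Slivkins.
Introduction to multi-armed bandits.
arXiv:1904.07272, 2019. Earlier draft, 2017.

\bibitem[Tsybakov(2009)]{Ts}
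A.~B. Tsybakov.
\emph{Introduction to Nonparametric Estimation}.
Springer, 2009.

\end{thebibliography}

\appendix

\section{Proof of Lemma~\ref{lem:ew}}\label{app:ew}

Since $e^{-x}\le1-x+x^2/2$ for $x\ge0$, and $\ln y\le y-1$,
\[
\ln\frac{W_{t+1}}{W_t}=\ln\sum_i q_{i,t}e^{-\eta\hat\ell_{i,t}}
\le-\eta\sum_i q_{i,t}\hat\ell_{i,t}+\frac{\eta^2}2\sum_i q_{i,t}\hat\ell_{i,t}^{\,2}.
\]
Fix $k\in A$. Summing over $t$, and using $W_1=K$ and $W_{T+1}\ge\exp(-\eta\sum_t\hat\ell_{k,t})$, we get
\begin{equation}\label{eq:ew}
\sum_t\Big(\sum_i q_{i,t}\hat\ell_{i,t}-\hat\ell_{k,t}\Big)\le\frac{\ln K}\eta+\frac\eta2\sum_t\sum_i q_{i,t}\hat\ell_{i,t}^{\,2}.
\end{equation}
Given the past, the $q_{i,t}$ are fixed and $I_t$ is independent of the losses and scores of round $t$. So, for either type of feedback, $\E_t[\hat\ell_{i,t}]=\E_t[z_{i,t}]$ and $\E_t[\sum_i q_{i,t}\hat\ell_{i,t}^{\,2}]\le dv$. Also,
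\[
\E_t[\ell_{I_t,t}-\ell_{k,t}]
\le\sum_i q_{i,t}\big(\E_t[z_{i,t}]-b+\beta\big)-\big(\E_t[z_{k,t}]-b\big)
=\E_t\Big[\sum_i q_{i,t}\hat\ell_{i,t}-\hat\ell_{k,t}\Big]+\beta .
\]
Taking expectations in \eqref{eq:ew} now gives $\Reg\le(\ln K)/\eta+\eta dvT/2+\beta T$, which is the claim for the stated $\eta$. \qed

\section{Proof of Theorems~\ref{thm:cu} and~\ref{thm:vu}}\label{app:upper}

\emph{Constant noise.} By \eqref{eq:noise}, the scores $c_{i,t}/\epsilon$ satisfy Lemma~\ref{lem:ew} with $b=\frac{1-\epsilon}{2\epsilon}$, $\beta=0$ and $v=\epsilon^{-2}$. This gives the stated bound. The algorithm depends only on the products $\eta z_{i,t}=c_{i,t}\sqrt{2\ln K/(dT)}$, so it is the algorithm of Theorem~\ref{thm:cu}.

\medskip
\noindent\emph{Variable noise.} If $\theta\ge1$ the stated bound exceeds $T$, so let $\theta<1$. By \eqref{eq:noise},
\[
\E_t[z_{i,t}-\ell_{i,t}]=\int_\theta^1\frac{1-x}{2x}\,\mathrm{d}x-\E_t\big[\ell_{i,t}\one\{\epsilon_{i,t}<\theta\}\big],
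\qquad
\E_t[z_{i,t}^2]\le\int_\theta^1\frac{\mathrm{d}x}{x^2}\le\frac1\theta .
\]
The subtracted term lies in $[0,\theta]$. Hence Lemma~\ref{lem:ew} applies with $b$ equal to the first integral, $\beta=\theta$ and $v=1/\theta$. Since $d\ln K=\theta^3T$, its bound equals $(\sqrt2+1)\theta T$. \qed

\section{Proof of Lemma~\ref{lem:game}}\label{app:game}

By fixing its coins we may assume that the player is deterministic. Set
\[
\begin{array}{llll}
n=m/2, & s=m, & \rho=1/K & \text{for full information},\\[2pt]
n=\min\{m/2,\,2m/K\},\quad & s=\lfloor n\rfloor,\quad & \rho=1/2\quad & \text{for bandits}.
\end{array}
\]
Let $Y_i$ be the indicator that $i$ is guessed more than $n$ times. It is a function of the tapes. Since $n\le m/2$, it suffices to prove $\E[Y_J]\le4/5$. We use two observations.
\begin{enumerate}
\item[(i)] $\sum_iY_i\le\rho K$. Indeed, at most one index is guessed more than $m/2$ times, and at most $K/2$ indices are guessed more than $2m/K$ times.
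\item[(ii)] $Y_i$ depends on tape $i$ only through its first $s$ bits $x_{i,1},\ldots,x_{i,s}$. Under full information these are the whole tape. In the bandit game, $Y_i$ records whether the player ever guesses $i$ for the $(s+1)$-th time, and no later bit of tape $i$ is revealed until it has done so.
\end{enumerate}
Let $\E_0$ denote expectation when all tapes are fair, and put $Z_i=\prod_{j\le s}\big(1+a(-1)^{x_{i,j}}\big)$. Given $J=i$, the first $s$ bits of tape $i$, together with the other tapes, have density $Z_i$ with respect to fair bits. So $\E[Y_i\mid J=i]=\E_0[Y_iZ_i]$ by (ii). By independence, $\E_0[Z_i^2]=(1+a^2)^s$. Cauchy--Schwarz and (i) give
\[
\E[Y_J]^2=\Big(\E_0\Big[\frac1K\sum_iY_iZ_i\Big]\Big)^2
\le\E_0\Big[\frac1K\sum_iY_i\Big]\;\E_0\Big[\frac1K\sum_iZ_i^2\Big]
\le\rho\,e^{a^2s}.
\]
As $a^2m\le\kappa/9$, the right side is at most $K^{-8/9}<0.55$ for full information, and at most $e^{2/9}/2<0.63$ for bandits. Both are below $(4/5)^2$. \qed

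\section{Proof of Theorem~\ref{thm:cl}}\label{app:cl}

Let $\delta=\min\{1,\frac1{3\epsilon}\sqrt{\kappa/T}\}$. Draw $J$ uniformly from $A$, and then draw all the losses independently, as $R_\delta$ for action $J$ and as fair bits for the others. By \eqref{eq:noise}, the feedback bits of $J$ are distributed as $R_{\delta\epsilon}$ and the others are fair. The learner is therefore a player in the guessing game with $m=T$ and $a=\delta\epsilon$, its guesses being $I_1,\ldots,I_T$.

By Lemma~\ref{lem:game}, with probability at least $1/5$ it misses $J$ at least $T/2$ times. Given $J$, the vector $\vec\ell_t$ is independent of $I_t$, so
\[
\E\Big[\sum_t(\ell_{I_t,t}-\ell_{J,t})\Big]=\frac\delta2\,\E\big[\#\{t:I_t\ne J\}\big]\ge\frac{\delta T}{20}
\ge\frac1{60}\min\Big\{T,\frac1\epsilon\sqrt{\kappa T}\Big\}.
\]
Some value of $(J,\vec\ell_1,\ldots,\vec\ell_T)$ attains at least this average. \qed

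\section{Proof of Theorem~\ref{thm:vl}}\label{app:vl}

Let $r=\min\{T,T^{2/3}\kappa^{1/3}\}$. Regret $1/2$ can always be forced: in round one give loss $0$ to a random action and $1$ to the rest, and afterwards give loss $0$ to all. So assume $r\ge10$, and set
\[
m=\lfloor r/10\rfloor\ge r/20,\qquad \theta=10m/T\le1 .
\]
Then $9\theta^2m=900m^3/T^2\le\kappa$.

\medskip
\noindent\emph{The adversary.} Call action $i$ \emph{masked} in the first $m$ rounds in which $\epsilon_{i,t}\le\theta$. Draw $J$ uniformly from $A$. In each round, after seeing the noise parameters, draw the losses independently:
\[
\ell_{i,t}\sim
\begin{cases}
B(0)&\text{if $i$ is masked and $i=J$},\\
B(1/2)&\text{if $i$ is masked and $i\ne J$},\\
B(1/4)&\text{if $i$ is not masked}.
\end{cases}
\]
Action $J$ always has the smallest mean. Call round $t$ \emph{costly} if $I_t\ne J$ and at least one of $I_t$ and $J$ is masked. In such a round the mean of $I_t$ exceeds that of $J$ by at least $1/4$. It therefore suffices to show that with probability at least $1/10$ there are at least $m/2$ costly rounds. For then $\E[\sum_t(\ell_{I_t,t}-\ell_{J,t})]\ge m/80\ge r/1600$, and we fix a value of $J$ that attains at least this average.

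\medskip
\noindent\emph{The guessing game.} Regard the learner's first $m$ plays of masked actions (all of them, if there are fewer) as guesses. A player in the game with length $m$ and bias $\theta$ can reproduce these guesses. It draws the noise parameters itself, and runs the learner until the $m$-th guess or the end of round $T$. When the learner observes an unmasked action, the player generates the feedback itself, since its law does not involve $J$. When the learner observes a masked action $i$, the player supplies the next unused bit of tape $i$, xored with $R_{\epsilon_{i,t}/\theta}$. By \eqref{eq:noise} the result is distributed as $R_{\epsilon_{i,t}}$ if $i=J$ and is fair otherwise, as required. The bit is available: $i$ is masked at most $m$ times, and in the bandit game $i$ has just been guessed. By Lemma~\ref{lem:game}, with probability at least $1/5$ at most $m/2$ guesses are correct.

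\medskip
\noindent\emph{Counting costly rounds.} In an unending sequence of noise vectors, the $m$-th round with $\epsilon_{J,t}\le\theta$ comes at expected time $m/\theta=T/10$. By Markov's inequality it comes after time $T$ with probability at most $1/10$. So with probability at least $1/5-1/10$, action $J$ is masked $m$ times and at most $m/2$ guesses are correct. Suppose that both hold. If the learner made $m$ guesses, then at least $m/2$ were wrong, and those rounds are costly. If it made fewer, then every play of $J$ while masked was a guess. It therefore missed $J$ in at least $m/2$ of the rounds in which $J$ was masked, and those rounds are costly. \qed

\section{Proof of Theorem~\ref{thm:lin}}\label{app:lin}

Draw $J$ uniformly from $A$. In each round draw $\ell_{J,t}\sim B(\frac34\epsilon_{J,t})$, and give the other actions fresh fair losses. Then $\E[\ell_{J,t}\mid J]=3/8$, while by \eqref{eq:noise}
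\[
\Pr[c_{J,t}=1\mid J]=\int_0^1\Big(\frac{1-x}2+\frac34x^2\Big)\mathrm{d}x=\frac12 .
\]
The other feedback bits are fair, and independent of each other and of $c_{J,t}$, because their losses are. So whatever $J$ is, the feedback consists of independent fair bits. Hence $I_t$ is independent of $(J,\vec\ell_t)$, and
\[
\E[\ell_{I_t,t}-\ell_{J,t}]=\Big(1-\frac1K\Big)\Big(\frac12-\frac38\Big)\ge\frac1{16}.
\]
Sum over $t$, and fix a value of $J$ that attains at least the average. \qed

\end{document}
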